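\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{a4wide}

\begin{document}

\title{\LARGE \bf String stability of a vehicle chain with vector communication: impossibility and sharp growth rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study chains of $N$ acceleration-controlled vehicles that measure relative distances, use no time headway, and relay $m$-dimensional messages to their followers. Farnam and Sarlette conjectured that no linear controller makes such a chain string stable without exact cancellations. We prove their conjecture: for a fixed controller, common to all vehicles and not exactly inverting the sensor dynamics, disturbances grow exponentially in $N$ for all but at most $3m$ values of the channel gain. We then take ideal sensors and a common unknown channel gain in $[1-\varepsilon,1]$, and we allow retuning for each $N$ under uniform bounds on the frequency responses. For identical vehicles and a static channel, the best worst-case gains have exact order $1+\varepsilon^{2m}N$ in the weak sense and $1+\varepsilon^{2m}N^{3/2}$ in the strong sense; for $m\geq2$ our design uses relative accelerations. If the loop gains roll off, growth of order $N$ and $N^{3/2}$ remains unavoidable with heterogeneous controllers and messages of any dimension. Strong string stability also fails for fixed homogeneous bidirectional controllers without a lossless relay.
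\end{abstract}

\section{Introduction}

Automated vehicles can travel in tight platoons only if spacing errors stay small however long the platoon is. This requirement is called \emph{string stability} \cite{SH}. For identical double integrators, each reacting linearly to the distance to its predecessor, a Bode integral shows that it cannot be met \cite{SPH}. Related obstructions hold for symmetric bidirectional coupling \cite{BH}, and for classes of heterogeneous chains with limited communication range \cite{MB}.

The usual remedy is a time headway, which brings absolute velocity into the controller. It is often combined with communication, as in Cooperative Adaptive Cruise Control (CACC) \cite{PWN}. Farnam and Sarlette \cite{FS} asked whether communication between neighbors could replace the headway. A perfect relay can, since it gives every vehicle its distance to the leader. For imperfect channels they ruled out scalar messages. For vector messages they ruled out only the strong form of string stability, and only with bounded DC gain. They conjectured that the remaining cases are impossible too.

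In \cite{FS2}, the same authors obtained a broad impossibility result for homogeneous discrete-time controllers, including nonlinear ones. Its proof uses the fact that information crosses a bounded number of vehicles per time step, and the continuous-time case is left as a conjecture. In the model of \cite{FS}, a message may cross the whole chain instantly and every input may depend on all preceding distances. The arguments based on finite speed or limited range therefore do not cover it.

This paper proves the conjecture of \cite{FS}, and then determines how much an imperfect channel can still achieve. With $m$-dimensional messages, a common channel gain known to relative accuracy $\varepsilon$, and identical controllers obeying uniform bounds, the longest chain with bounded disturbance gain has length of order $\varepsilon^{-2m}$ in the weak sense and $\varepsilon^{-4m/3}$ in the strong sense. Thus each additional message component helps, although no fixed number of them is enough. We also give impossibility results for heterogeneous and for bidirectional chains. Section \ref{sec:results} states the results with their precise assumptions and compares them with earlier work.

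\section{Problem Setting}

\subsection{Open-loop model and control objective}

We use the model of \cite{FS} with zero headway. In Laplace domain, the positions and spacing errors satisfy
\begin{equation}\label{eq:model}
s^2x_i=u_i+d_i\quad(0\leq i\leq N),\qquad e_i=x_{i-1}-x_i\quad(1\leq i\leq N),
\end{equation}
where $u_i$ is a control input and $d_i$ a disturbance. All transfer functions are real and meromorphic on a neighborhood of the closed right half plane, so delays are allowed. We write $\|\cdot\|_\infty$ for the $H_\infty$ norm on that half plane, with value $+\infty$ for an unstable system. Let $\Gamma_N$ be the $H_\infty$ norm of the transfer matrix from $(d_0,\dots,d_N)$ to $(e_1,\dots,e_N)$, and let $\gamma_N\leq\Gamma_N$ be the largest $H_\infty$ norm of one of its entries.

\medskip\noindent\textbf{Definition 1 [$(L_2,l_2)$ or strong string stability]:} \emph{$\sup_N\Gamma_N<\infty$.}

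\medskip\noindent\textbf{Definition 2 [$L_2$ or weak string stability]:} \emph{$\sup_N\gamma_N<\infty$.}

\subsection{Constraints on controller design}

Except in Theorem 4, the leader has $u_0=0$ and $v_0=0$, and the followers apply
\begin{equation}\label{eq:ctrl}
\begin{aligned}
u_i&=Ke_i'+Hr_i, & r_i&=w\,Wv_{i-1},\\
v_i&=Fe_i'+Gr_i, & e_i'&=M^{(r)}x_{i-1}-M^{(f)}x_i .
\end{aligned}
\end{equation}
Here $v_i\in\mathbb{R}^m$ is the message sent by vehicle $i$, and $r_i$ is the one it receives. The channel is $wW(s)$, where the real number $w$ makes its gain explicit. The sensor mounts have the form $M^{(\cdot)}=K^{(\cdot)}/(s^2+K^{(\cdot)})$ with $K^{(\cdot)}(0)\neq0$, so that $M^{(\cdot)}=1+O(s^2)$ near $s=0$. \emph{Ideal sensors} means $M^{(r)}=M^{(f)}=1$.

\medskip\noindent\textbf{Assumption 1 [standing]:} \emph{$F,G,H,W$ have no poles in the closed right half plane. We have $K(0)\neq0$, with $K(0)=\infty$ allowed. Neither $s^2+KM^{(f)}$ nor $s^2+K(M^{(f)}-M^{(r)})$ vanishes identically.}

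\medskip
The first non-vanishing condition makes the loop well posed. The second excludes the single $K$ that exactly inverts the mismatch between the mounts, and it is automatic for ideal sensors. The conjecture of \cite{FS} also forbids perfect cancellations between the channel and the controller. We do not assume this. Instead we identify the cancellation that string stability would require. For that purpose, define the polynomials
\begin{equation}\label{eq:polys}
\begin{aligned}
D(\zeta)&=\det(I-\zeta GW),\qquad J(\zeta)=KD(\zeta)+\zeta\,HW\operatorname{adj}(I-\zeta GW)\,F,\\
\Delta(z)&=s^2D(wz)+\big(M^{(f)}-zM^{(r)}\big)J(wz),
\end{aligned}
\end{equation}
whose coefficients depend on $s$. Their degrees are at most $m$, $m$ and $m+1$. With ideal sensors, $\Delta(1)=s^2\det(I-wGW)$.

When the controller may depend on $N$, we limit its gains as follows.

\medskip\noindent\textbf{Assumption 2 [gain bounds, with parameters $R\geq1$ and $0\leq\nu\leq2$]:} \emph{The sensors are ideal and, at $s=j\omega$ for all $\omega\geq1$,
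$$|K|\leq R\omega^\nu,\qquad\|HW\|\leq R\omega^\nu,\qquad\|F\|\leq R,\qquad\|GW\|\leq R,$$
in Euclidean operator norm.}

\medskip
The value $\nu=1$ covers PD and PID control, and $\nu=2$ also allows feedback of relative accelerations. Neither the filter orders nor the low-frequency gains are restricted, and the channel may have infinite bandwidth. For $0<\varepsilon\leq1/2$ we measure robust performance by
$$\bar\gamma_N=\sup_{1-\varepsilon\leq w\leq1}\gamma_N,\qquad\bar\Gamma_N=\sup_{1-\varepsilon\leq w\leq1}\Gamma_N .$$
The same $w$ acts on all links and all message components. Our lower bounds therefore also hold for any larger uncertainty set.

\section{Summary of results}\label{sec:results}

Table \ref{tab} lists the earlier results and the new ones. Proofs are in the appendix.

\begin{table}[ht]
\caption{Known results and \emph{results of this paper}, all without time headway.}\label{tab}
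\centering\small
\begin{tabular}{|p{25mm}|p{65mm}|p{52mm}|}
\hline
\cite{SPH} & no communication & Def.~1 and Def.~2 fail\\
\cite[Thm.~4a]{FS} & any $m$, bounded $K(0)$, no cancellation & Def.~1 fails\\
\cite[Thm.~4b]{FS} & $m=1$, no cancellation & Def.~1 and Def.~2 fail\\
\cite[Thm.~5]{FS} & sensor mounts, no communication & Def.~1 and Def.~2 fail\\
\cite{FS2} & homogeneous, discrete time & $\Gamma_N$ at least of order $N$\\
\hline
\emph{Theorem 1} & \emph{fixed controller, any $m$, any $K(0)$, sensor mounts} & \emph{exponential growth for all but $3m$ channel gains}\\
\emph{Theorem 2} & \emph{identical vehicles, tuned to $N$ and $\varepsilon$, Assumption 2 with $\nu=2$, $W=I$} & \emph{optimal orders $1+\varepsilon^{2m}N$ and $1+\varepsilon^{2m}N^{3/2}$}\\
\emph{Theorem 3} & \emph{heterogeneous, any dimensions, Assumption 2 with $\nu<2$} & \emph{at least of order $N$ and $N^{3/2}$ for each $\varepsilon>0$}\\
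\emph{Theorem 4} & \emph{fixed, bidirectional, no lossless relay} & \emph{$\Gamma_N$ at least of order $N$}\\
\hline
\end{tabular}
\end{table}

The classical proofs apply Bode's complementary sensitivity integral to a scalar transfer function from one vehicle to the next. With vector messages this function becomes a matrix, and the argument of \cite{FS} for $m=1$ is specific to size $2\times2$. We apply the integral to the response of the whole chain instead. The idea of playing it against attenuation on a frequency band comes from Middleton and Braslavsky \cite{MB}. We use the following form.

\medskip\noindent\textbf{Lemma 1:} \emph{Let $f=1-s^2g$ with $\|g\|_\infty\leq a^2$, $a>0$. Suppose that $|f(j\omega)|\leq e^{-\kappa}(1+a^2\omega^2)$ for almost all $\omega$ in a measurable set $\Omega\subset(0,\infty)$. Then $2\pi a\geq\kappa\int_\Omega d\omega/\omega^2$.}

\medskip
The next lemma supplies the attenuation. It only asks that no mode of the chain be close to $z=1$. The modes may be repeated, and may lie inside, on or outside the unit circle.

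\medskip\noindent\textbf{Lemma 2:} \emph{Let $y_i=1-s^2g_i$ with $\|g_i\|_\infty\leq a^2$ for $1\leq i\leq n$, where $a>0$. Let $r\geq1$ and $0<\delta\leq1$. Suppose that for almost every $\omega$ in a measurable set $\Omega\subset(0,\infty)$ there is a polynomial $q(z)=\sum_{l=0}^rq_lz^l$, without zeros in $|z-1|<\delta$, such that $\sum_lq_l\,y_{i-l}(j\omega)=0$ for $r<i\leq n$. Then}
$$2\pi a\;\geq\;\Big(\frac{\delta(n-1)}{8r^2}-1\Big)\int_\Omega\frac{d\omega}{\omega^2}\,.$$

Our first theorem settles the conjecture.

\medskip\noindent\textbf{Theorem 1:} \emph{Consider the chain \eqref{eq:model},\eqref{eq:ctrl} under Assumption 1, with all transfer functions independent of $i$ and $N$.
\newline\textbf{\emph{(a)}} If $\Delta(1)$ is not identically zero in $s$, then there is $c>0$ such that $\gamma_N\geq cN$ and $\Gamma_N\geq cN^{3/2}$ for all large $N$.
\newline\textbf{\emph{(b)}} For every real $w$, with at most $3m$ exceptions, there is $\rho>1$ such that $\gamma_N\geq\rho^N$ for all large $N$. If the sensors are ideal and $K(0)=\infty$, then every exception satisfies $\det(I-wG(0)W(0))=0$.}

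\medskip
With ideal sensors, part (a) says that even weak string stability forces $\det(I-wG(s)W(s))=0$ \emph{at all frequencies}. Some component of the message must be relayed with no loss and no lag, which is a perfect cancellation of the kind excluded in \cite{FS}. This case is a true exception: as noted there, $m=w=W=F=G=1$ and $H=K$ give $u_i=K(x_0-x_i)$, which is string stable for a stabilizing PD controller $K$. Theorem 1 covers the settings of Theorems 3b, 4 and 5 of \cite{FS}, as well as their combination.

Exponential growth can be avoided if the controller is tuned to the chain length. An elementary benchmark is the following.

\medskip\noindent\textbf{Proposition 1:} \emph{With ideal sensors and no communication, $K=(1+1/N)s+1/N$ gives $\gamma_N=O(N)$ and $\Gamma_N=O(N^{3/2})$.}

\medskip
Our main quantitative result gives the exact order of the improvement that communication can bring.

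\medskip\noindent\textbf{Theorem 2:} \emph{Consider the chain \eqref{eq:model},\eqref{eq:ctrl} with ideal sensors, message dimension $m\geq1$, and a controller that is the same for all followers but may depend on $N\geq1$ and $0<\varepsilon\leq1/2$.
\newline\textbf{\emph{(a)}} Under Assumption 2 with $\nu=2$, there is $c>0$ depending only on $m$ and $R$ such that
$$\bar\gamma_N\geq c\,(1+\varepsilon^{2m}N),\qquad\bar\Gamma_N\geq c\,(1+\varepsilon^{2m}N^{3/2}).$$
\textbf{\emph{(b)}} Let $W=I$. There are $R,C$ depending only on $m$ such that, for all $N$ and $\varepsilon$, some rational controller satisfies Assumption 1, satisfies Assumption 2 with $\nu=2$ (with $\nu=1$ if $m=1$), and achieves
$$\bar\gamma_N\leq C\,(1+\varepsilon^{2m}N),\qquad\bar\Gamma_N\leq C\,(1+\varepsilon^{2m}N^{3/2}).$$
Its gains are also bounded by $R$ for $|\omega|\leq1$.}

\medskip
For a fixed and sufficiently large gain budget, this yields the maximal lengths $\varepsilon^{-2m}$ and $\varepsilon^{-4m/3}$ announced above. The design uses the $m$ components to make the dominant mode of the chain depend on the channel error $1-w$ only at order $m$.

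One may hope to escape part (a) by letting $m$ grow with $N$, or by giving each vehicle its own controller. Indeed, Pates \cite{Pates} showed that heterogeneous controllers can keep the transfer function from the leader's position to each follower's position uniformly bounded. For the gains from forces to spacings, neither option suffices once the loop gains roll off.

\medskip\noindent\textbf{Theorem 3:} \emph{Let each follower in \eqref{eq:ctrl} have its own $K_i,H_i,F_i,G_i,W_i$ and its own message dimension, all possibly depending on $N$ and $\varepsilon$. Suppose that they satisfy Assumption 2 with common parameters $R$ and $\nu<2$. Then there is $C$ depending only on $R$ and $\nu$ such that, for all $N\geq1$ and $0<\varepsilon\leq1/2$,}
$$\bar\gamma_N\geq e^{-C/\varepsilon}N,\qquad\bar\Gamma_N\geq e^{-C/\varepsilon}N^{3/2}.$$

The proof adapts Lorentz's observation that a polynomial with no terms of low degree, if bounded on $[0,1]$, is exponentially small on an initial part of that interval \cite{Lorentz}. The powers of $N$ are optimal by Proposition 1, and $\varepsilon>0$ is necessary because of the perfect relay.

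The bound on $\bar\gamma_N$ also fails for $\nu=2$. Without communication, take $K_i=s^2+s+1$ for odd $i$ and $K_i=-(2s^2+s+1)$ for even $i$. Both loops are stable, and the transfer functions $K_i/(s^2+K_i)$ of consecutive vehicles are inverse to each other. The transfer matrix then has only finitely many different entries, all stable, so $\gamma_N$ is bounded.

Finally, Lemma 2 does not use the direction in which information travels. Consider measurements and messages of fixed range $p$ in both directions, with the channel included in the filters:
\begin{equation}\label{eq:bi}
u_i=\sum_{|l|\leq p}(K_le_{i-l}+H_lv_{i-l}),\qquad v_i=\sum_{|l|\leq p}(F_le_{i-l}+G_lv_{i-l}),\qquad p<i\leq N-p .
\end{equation}

\noindent\textbf{Theorem 4:} \emph{Consider \eqref{eq:model},\eqref{eq:bi} with $K_l,H_l,F_l,G_l$ independent of $N$ and $\det(I-\sum_lG_l)\not\equiv0$. The remaining vehicles, including the leader, may use any linear time-invariant laws, possibly depending on $N$, for which the chain is well posed. Then there is $c>0$ such that $\Gamma_N\geq cN$ for all large $N$.}

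\medskip
Earlier continuous-time results include symmetric coupling \cite{BH} and asymmetric position coupling \cite{MHS}. Theorem 4 needs no such structure and allows relayed messages. It establishes the linear time-invariant, $(L_2,l_2)$ case of the continuous-time conjecture in \cite{FS2}, from which we borrow the test disturbance.

\section{Conclusion}

With a fixed linear controller, vector communication cannot replace time headway unless an exact cancellation holds at all frequencies. It does extend the usable length of the chain: under uniform gain bounds and a common uncertain channel gain, each message component multiplies that length by a factor of order $\varepsilon^{-2}$ in the weak sense, with constants depending on $m$.

Several points remain open. For $m\geq2$, our design needs $\nu=2$ and a gain error shared by all links and components. We do not know the optimal power of $\varepsilon$ when either feature is removed. We do not claim that the factor $e^{-C/\varepsilon}$ in Theorem 3 is optimal. Nonlinear and time-varying controllers are outside the scope of our proofs.

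\appendix
\section{Proofs}

\noindent\textbf{Proof of Lemma 1:} We may assume $\kappa>0$. Put $\varphi=f/(1+as)^2$. For $\operatorname{Re}s>0$ we have $|1+as|^2\geq1+a^2|s|^2\geq|f(s)|$, so $\|\varphi\|_\infty\leq1$. Moreover, $|\varphi(j\omega)|\leq e^{-\kappa}$ almost everywhere on $\Omega$. The Poisson inequality for bounded analytic functions \cite[Ch.~II]{Garnett} gives, for $\sigma>0$,
$$\ln|\varphi(\sigma)|\leq\frac1\pi\int_{-\infty}^{\infty}\frac{\sigma\ln|\varphi(j\omega)|}{\sigma^2+\omega^2}\,d\omega\leq-\frac{\kappa\sigma}{\pi}\int_\Omega\frac{d\omega}{\sigma^2+\omega^2}\,.$$
Since $\varphi(\sigma)=1-2a\sigma+O(\sigma^2)$, dividing by $\sigma$ and letting $\sigma\downarrow0$ gives the claim. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma 2:} Let $L=\lceil7r/\delta\rceil\leq8r/\delta$ and $\kappa=\lfloor(n-1)/(rL)\rfloor$. We may assume $\kappa\geq1$. Put $U(z)=(1+z+\dots+z^{L-1})/L$, and write $U^{r\kappa}=\sum_lc_lz^l$. The $c_l$ are nonnegative, sum to one, and do not depend on $\omega$. Hence $f=\sum_lc_ly_{n-l}$ has the form $1-s^2g$ with $\|g\|_\infty\leq a^2$.

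Fix $\omega\in\Omega$ with its polynomial $q$. We can factor $q(z)/q(1)=\prod_{t=1}^r(1+b_t(z-1))$ with $|b_t|\leq1/\delta$, where some $b_t$ are zero if $\deg q<r$. Then
$$U^r\,\frac{q}{q(1)}=\prod_{t=1}^r\Big(U+b_t\frac{z^L-1}{L}\Big)=:U^r-B .$$
Here $\deg B\leq rL$. Writing $\|\cdot\|_1$ for the sum of the moduli of the coefficients, which is submultiplicative, we have
$$\|B\|_1\leq\Big(1+\frac{2}{L\delta}\Big)^r-1\leq e^{2/7}-1<e^{-1}.$$
Factoring $U^r-B$ out of $U^{r\kappa}-B^\kappa$ gives $U^{r\kappa}-B^\kappa=q\,h$, where $\deg h\leq r(L-1)+(\kappa-1)rL\leq n-1-r$.

Define a linear functional on polynomials of degree less than $n$ by $\ell(z^l)=y_{n-l}(j\omega)$. The recurrence says that $\ell(z^lq)=0$ for $0\leq l\leq n-1-r$. Therefore
$$|f(j\omega)|=|\ell(U^{r\kappa})|=|\ell(B^\kappa)|\leq e^{-\kappa}\max_i|y_i(j\omega)|\leq e^{-\kappa}(1+a^2\omega^2).$$
Lemma 1 and the bound $\kappa\geq\delta(n-1)/(8r^2)-1$ finish the proof. \hfill$\square$

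\medskip\noindent\textbf{Preliminaries for Theorems 1--3:} Let only $d_0$ be nonzero, so that $x_0=d_0/s^2$. Then
\begin{equation}\label{eq:y}
y_i:=\frac{x_i}{x_0}=1-s^2g_i,\qquad g_i=\frac{e_1+\dots+e_i}{d_0},\qquad\|g_i\|_\infty\leq A_N:=\min\big(N\gamma_N,\sqrt N\,\Gamma_N\big).
\end{equation}
The lower bounds of polynomial order will follow from lower bounds on $A_N$, which we may assume finite. Under Assumption 2, we have $e_1/d_0=1/(s^2+K)$ with $K$ the controller of vehicle 1. Evaluating at $s=j$ gives
\begin{equation}\label{eq:trivial}
A_N\geq\gamma_N\geq1/(1+R).
\end{equation}

For identical followers, extend the chain indefinitely, which does not affect its first $N$ vehicles. Represent a sequence $(y_i)_{i\geq1}$ by the formal series $Y=\sum_{i\geq1}y_iz^{i-1}$. Eliminating the messages from \eqref{eq:ctrl}, the series of the $u_i$ equals that of the $e_i'$ multiplied by
$$\mathcal K(wz),\qquad\text{where}\quad\mathcal K(\zeta)=K+\zeta HW(I-\zeta GW)^{-1}F=J(\zeta)/D(\zeta).$$
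Thus $s^2Y=\mathcal K(wz)\big(M^{(r)}(1+zY)-M^{(f)}Y\big)$, that is,
\begin{equation}\label{eq:Y}
Y=\frac{M^{(r)}J(wz)}{\Delta(z)}=\frac{M^{(r)}}{M^{(f)}-zM^{(r)}+s^2/\mathcal K(wz)}\,.
\end{equation}
Since $\Delta Y$ is a polynomial of degree at most $m$, the $y_i$ obey the recurrence of Lemma 2 with $q=\Delta$ and $r=m+1$.

With ideal sensors and arbitrary disturbances, the identity $s^2e_i=u_{i-1}-u_i+d_{i-1}-d_i$ gives in the same way
\begin{equation}\label{eq:E}
\sum_{i\geq1}e_iz^{i-1}=\frac{D(wz)}{\Delta(z)}\Big(d_0-(1-z)\sum_{i\geq1}d_iz^{i-1}\Big).
\end{equation}

\noindent\textbf{Proof of Theorem 1:} (a) Zeros and poles in $s$ are isolated. We can thus choose a positive frequency at which all transfer functions are finite and $\Delta(1)\neq0$. By continuity, there are an interval $\Omega$ around it and $\delta\in(0,1]$ such that $\Delta$ has no zero in $|z-1|<\delta$ for $\omega\in\Omega$. Lemma 2 gives $A_N\geq cN^2$ for large $N$, and \eqref{eq:y} gives both bounds.

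(b) Call $w$ exceptional if one of the following holds:
\begin{itemize}
\item[(i)] $D(w)=0$ at $s=0$;
\item[(ii)] $K(0)$ is finite and $J(w)=0$ at $s=0$;
\item[(iii)] $\Delta(1)=0$ for all $s$.
\end{itemize}
The quantities $D(w)$, $J(w)$ and $\Delta(1)$ are polynomials in $w$ of degree at most $m$. At $w=0$ they equal $1$, $K$ and $s^2+K(M^{(f)}-M^{(r)})$. By Assumption 1, each condition therefore holds for at most $m$ values of $w$. With ideal sensors, (iii) implies (i), which accounts for the last sentence of the theorem.

Let $w$ be non-exceptional. Then $\mathcal K(wz)-K$ is holomorphic near $(s,z)=(0,1)$. So is $1/\mathcal K(wz)$: if $K(0)$ is finite this holds because (ii) fails, and otherwise because $1/\mathcal K=K^{-1}/(1+K^{-1}(\mathcal K-K))$. The last denominator in \eqref{eq:Y} is therefore holomorphic near $(0,1)$, and equal to $1-z+O(s^2)$. By the implicit function theorem, it has a simple zero $z_0(s)=1+O(s^2)$, holomorphic in $s$.

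Since (iii) fails, $z_0\not\equiv1$. Hence $z_0=1+\beta s^t+O(s^{t+1})$ with $\beta\neq0$ and $t\geq2$. On the open right half plane, $\arg s^t$ covers an open interval of length at least $2\pi$. So $\operatorname{Re}(\beta s^t)<0$ on some ray in that half plane. For a small enough $s_*$ on this ray, we have $0<|z_0(s_*)|<1$, and $M^{(r)}$ and $s^2+KM^{(f)}$ are finite and nonzero.

At $s=s_*$, the rational function $Y$ has a simple pole at $z_0$. Write it in lowest terms as $Y=P_1/((1-z/z_0)P_2)$. For large $n$, the coefficient of $z^n$ in $P_2Y$ is $P_1(z_0)z_0^{-n}$, with $P_1(z_0)\neq0$. This coefficient is a fixed linear combination of $y_{n+1}(s_*)$ and boundedly many preceding terms. Hence $\max_{i\leq N}|y_i(s_*)|\geq c|z_0|^{-N}$ for large $N$. By \eqref{eq:y}, the left side is at most $1+|s_*|^2N\gamma_N$. Any $\rho\in(1,1/|z_0|)$ therefore works. \hfill$\square$

\medskip\noindent\textbf{Proof of Proposition 1:} Put $k=1/N$, $\Pi=s^2+K=(s+1)(s+k)$, $S=s^2/\Pi$ and $T=1-S$. At $s=j\omega$,
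$$|T|^2=1+\frac{2k\omega^2-\omega^4}{(1+\omega^2)(k^2+\omega^2)}\leq1+2k,\qquad|1/\Pi|\leq N,\qquad|S/\Pi|\leq1 .$$
In \eqref{eq:E} we have $D/\Delta=1/(\Pi(1-Tz))$, whose first $N$ coefficients are $O(N)$. The column of $d_0$ thus has norm $O(N^{3/2})$. The other columns form a triangular Toeplitz matrix, whose norm is at most the sum of the moduli of the first $N$ coefficients of
$$\frac{1-z}{\Pi(1-Tz)}=\frac1\Pi-\frac S\Pi\,\frac z{1-Tz}\,.$$
This sum is $O(N)$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem 2(a):} Let $w_l=1-l\varepsilon/m$ for $0\leq l\leq m$. The $m+1$ open discs of radius $\varepsilon/(2m)$ around these points are disjoint, and $D$ has at most $m$ zeros. So at each $\omega\in[1,2]$ one of the discs contains no zero of $D$. For each $l$, the frequencies at which the $l$-th disc is free of zeros form a closed set. One of these sets, say $\Omega$ with index $l$, satisfies $\int_\Omega d\omega/\omega^2\geq1/(2m+2)$. Fix $w=w_l$.

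Let $\omega\in\Omega$ and $|z-1|\leq\varepsilon/(4m)$. Write $D(wz)=\prod_{t=1}^m(1-\mu_twz)$, where the $\mu_t$ are the eigenvalues of $GW$. If $|\mu_t|\geq1/2$, then
$$|1-\mu_twz|=|\mu_t|\,|\mu_t^{-1}-wz|\geq\varepsilon/(8m).$$
If $|\mu_t|<1/2$, the same bound holds because $|wz|\leq9/8$. Hence $|D(wz)|\geq(\varepsilon/8m)^m$. Assumption 2 also gives $|J(wz)|\leq C_1$, for some $C_1=C_1(m,R)\geq1$. It follows that $\Delta=-\omega^2D(wz)+(1-z)J(wz)$ has no zero in
$$|z-1|<\delta:=(\varepsilon/8m)^m/C_1 .$$

By Lemma 2, there are $c,C_2>0$ depending only on $m$ and $R$ such that $A_N\geq c\,\varepsilon^{2m}N^2$ whenever $\varepsilon^mN\geq C_2$. In that case \eqref{eq:y} and \eqref{eq:trivial} give the result. Otherwise $\varepsilon^{2m}N\leq\varepsilon^{2m}N^{3/2}\leq C_2^2$, and \eqref{eq:trivial} suffices. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem 2(b):} All constants in $O(\cdot)$ depend only on $m$. By Proposition 1, we may assume that $\varepsilon$ is below a small constant depending only on $m$.

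For the \emph{controller}, put
$$\tau=2\varepsilon^m,\qquad k=\frac1{1+\tau^2N},\qquad\alpha=\frac1{1+\tau N},$$
so that $\tau\leq1$ and $0<\alpha\leq k\leq1$. Define
$$\Pi=(s+1)(s+k),\qquad K=\Pi-s^2=(1+k)s+k,\qquad\Theta=\tau\,\frac{(1+k)s+2k}{s+\alpha}\,.$$
We will realize the polynomials
\begin{equation}\label{eq:design}
D(\zeta)=(1-\zeta)^m+\Theta\zeta,\qquad J(\zeta)=\Pi-s^2(1-\zeta)^{m-1}.
\end{equation}
Write $D=1+\sum_{l=1}^mD_l\zeta^l$ and $J-KD=\sum_{l=1}^mH_l\zeta^l$. Take $F=(1,0,\dots,0)^\top$ and $H=(H_1,\dots,H_m)$. Let $G$ have first row $(-D_1,\dots,-D_m)$, ones on the subdiagonal, and zeros elsewhere. Then $\det(I-\zeta G)=D$ and $(I-\zeta G)^{-1}F=(1,\zeta,\dots,\zeta^{m-1})^\top/D$, so \eqref{eq:design} agrees with \eqref{eq:polys}.

On the imaginary axis,
\begin{equation}\label{eq:Theta}
|\Theta|\leq2\tau\frac{|s+k|}{|s+\alpha|}\leq\frac{2\tau k}{\alpha}\leq2 .
\end{equation}
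Thus $F,G=O(1)$, $K=O(1+|\omega|)$ and $H=O(1+\omega^2)$. For $m=1$ we have $H=K(1-\Theta)=O(1+|\omega|)$. The only pole of the filters is $-\alpha$. This verifies the assumptions and the gain bounds.

For \emph{stability}, put $S=s^2/\Pi$ and
$$Z=\frac{S\Theta}{\tau}=\frac{s^2}{(s+\alpha)(s+1)}+\frac{k\,s^2}{(s+\alpha)(s+k)}\,.$$
Substituting \eqref{eq:design} into \eqref{eq:polys} gives $\Delta=\Pi\,Q$, where
$$Q(z)=1-z+z\big[(1-w)\,S\,(1-wz)^{m-1}+w\tau Z\big].$$
Since $Q(0)=1$, every Taylor coefficient of $D(wz)/\Delta(z)$ is $1/\Pi$ times a polynomial in the proper stable functions $S,Z,\Theta$. By \eqref{eq:E} the chain is stable, and it remains to bound its frequency response. Fix $w\in[1-\varepsilon,1]$ and $s=j\omega$ with $\omega\geq0$, and put $b=\omega/\sqrt{1+\omega^2}$.

For the \emph{dominant mode}, note first that $|S|\leq b$ and $|Z|\leq b+|ks/(s+k)|\leq2b$. For $\beta\geq\alpha$ we have
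$$\operatorname{Re}\frac{\beta s^2}{(s+\alpha)(s+\beta)}=\frac{\beta\omega^2(\omega^2-\alpha\beta)}{(\omega^2+\alpha^2)(\omega^2+\beta^2)}\geq\frac{\beta\omega^2}{\omega^2+\beta^2}-2\alpha .$$
Using this with $\beta=1$ and $\beta=k$, and computing $\operatorname{Re}S$ directly, we get
$$\operatorname{Re}Z\geq b^2+\frac{k\omega^2}{\omega^2+k^2}-4\alpha,\qquad\operatorname{Re}S=\frac{\omega^2(\omega^2-k)}{(\omega^2+1)(\omega^2+k^2)}\geq-\frac{k\omega^2}{\omega^2+k^2}\,.$$
Since $0\leq(1-w)^m\leq w\tau$ and $1/2\leq w\leq1$, it follows that
\begin{equation}\label{eq:mu}
\mu:=(1-w)^mS+w\tau Z\qquad\text{satisfies}\qquad\operatorname{Re}\mu\geq\tfrac12\tau b^2-4\tau\alpha .
\end{equation}

On $|z|\leq3$ we have $Q=1-z+O(\varepsilon)$. By Rouch\'e's theorem, $Q$ has exactly one zero $z_0$ in this disc, and $z_0=1+O(\varepsilon)$. With $\lambda=1/z_0$, the equation $Q(z_0)=0$ reads
$$1-\lambda=(1-w)\,S\,(1-wz_0)^{m-1}+w\tau Z .$$
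As $1-wz_0=O(\varepsilon)$, this first gives $1-\lambda=O(\tau b)$. Then $1-wz_0=1-w+O(\tau b)$, and substituting again gives $1-\lambda=\mu+O(\varepsilon\tau b^2)$. By \eqref{eq:mu} and $\tau\leq2\varepsilon$,
$$|\lambda|^2=1-2\operatorname{Re}(1-\lambda)+|1-\lambda|^2\leq1+8\tau\alpha-\tau b^2+O(\varepsilon\tau b^2)\leq1+8\tau\alpha$$
for small $\varepsilon$. Because $\tau\alpha N\leq1$, we conclude that $|\lambda|^n\leq e^4$ for all $n\leq N$.

For the \emph{gains}, we separate this mode from the others. The function $(1-\lambda z)/Q(z)$ is holomorphic on $|z|\leq3$ and is $O(1)$ on the boundary, hence throughout the disc. The same holds for $f(z)=D(wz)(1-\lambda z)/Q(z)$ and for $f_1(z)=(f(z)-f(z_0))/(1-\lambda z)$. Therefore
\begin{equation}\label{eq:split}
\frac{D(wz)}{\Delta(z)}=\frac{\chi}{1-\lambda z}+\frac{f_1(z)}{\Pi},\qquad\chi=\frac{f(z_0)}{\Pi}\,.
\end{equation}
By Cauchy's estimates and $|1/\Pi|\leq1/k$, the $n$-th coefficient of $f_1/\Pi$ is $O(3^{-n}(1+\tau^2N))$. Next, \eqref{eq:Theta} and $|s+k|\geq|s+\alpha|$ give
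$$f(z_0)=O(|D(wz_0)|)=O(\varepsilon^m+|\Theta|)=O\big(\tau|s+k|/|s+\alpha|\big).$$
Hence $\chi=O(\tau/|s+\alpha|)$. In particular,
$$\chi=O(\tau+\tau^2N)\qquad\text{and}\qquad b\chi=O(\tau).$$

By \eqref{eq:E}, the column of $d_0$ consists of the first $N$ coefficients of \eqref{eq:split}. Each of them is $O(1+\tau^2N)$. Their Euclidean norm is
$$O\big(1+\tau^2N+\sqrt N(\tau+\tau^2N)\big)=O(1+\tau^2N^{3/2}),$$
where we used $\tau\sqrt N\leq1+\tau^2N$. Up to sign, the other columns form the triangular Toeplitz matrix generated by
$$\frac{(1-z)D(wz)}{\Delta(z)}=\chi-\frac{\chi(1-\lambda)z}{1-\lambda z}+\frac{(1-z)f_1(z)}{\Pi}\,.$$
The moduli of its first $N$ coefficients sum to $O(|\chi|+N\tau b|\chi|+1+\tau^2N)=O(1+\tau^2N)$. This sum bounds both the entries and the norm of that matrix. Since $\tau^2=4\varepsilon^{2m}$, both claims follow. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem 3:} Let $a^2$ be the supremum of $A_N$ over $w\in[1-\varepsilon,1]$, which we may assume finite. By \eqref{eq:y}, it suffices to show $a^2\geq e^{-C/\varepsilon}N^2$. If $\varepsilon N<20$, this follows from \eqref{eq:trivial}. So assume $\varepsilon N\geq20$.

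Define $\omega_0$ by $\omega_0^{2-\nu}=4R(3R)^{12/\varepsilon}$, and fix $s=j\omega$ with $\omega\geq\omega_0$. Then $\eta:=2R\omega^{\nu-2}$ satisfies $2\eta\leq(3R)^{-12/\varepsilon}\leq1/2$, and $|s^2+K_i|\geq\omega^2/2$. With only $d_0$ nonzero and $x_0$ normalized to $1$, the chain obeys
$$x_i=\frac{K_ix_{i-1}+wH_iW_iv_{i-1}}{s^2+K_i},\qquad v_i=F_i(x_{i-1}-x_i)+wG_iW_iv_{i-1}.$$
So $y_N=x_N$ is a polynomial in $w$ of degree at most $N$. For any complex $w$, put $t_i=|x_i|+|w|\,\|v_i\|$. We have $t_0=1$, $|x_i|\leq\eta t_{i-1}$ and $\|v_i\|\leq2Rt_{i-1}$. Hence $|y_N(w)|\leq(\eta+2R|w|)^N$.

The reversed polynomial $P(\xi)=\xi^Ny_N(1/\xi)$ is thus bounded by $(3R)^N$ on the circle $|\xi|=1/\eta$. Its coefficient of $\xi^l$ is at most $(3R)^N\eta^l$ in modulus. Let $P_0$ be its truncation at degree $n=\lfloor\varepsilon N/12\rfloor$. For $|\xi|\leq2$,
$$|P(\xi)-P_0(\xi)|\leq2(3R)^N(2\eta)^{n+1}\leq2 .$$

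Put $\Lambda=1+a^2\omega^2$. For $\xi\in[1,1+\varepsilon/2]$, the gain $w=1/\xi$ lies in $[1-\varepsilon,1]$, so \eqref{eq:y} gives $|y_N(1/\xi)|\leq\Lambda$. Hence $|P_0|\leq3\Lambda(1+\varepsilon/2)^N$ on that interval.

We now use Chebyshev's inequality \cite{Rivlin}: a polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $T_n(3)\leq6^n$ at the point $3$. It extends to complex coefficients by multiplying by a phase and taking real parts. The affine map from $[1,1+\varepsilon/2]$ onto $[-1,1]$ sends $1+\varepsilon$ to $3$, and $6^n\leq e^{\varepsilon N/6}$. Therefore
$$|P(1+\varepsilon)|\leq5\Lambda\,e^{\varepsilon N/6}(1+\varepsilon/2)^N .$$
Since $(1+\varepsilon/2)/(1+\varepsilon)\leq e^{-\varepsilon/3}$ and $\ln5\leq\varepsilon N/12$, the gain $w_*=1/(1+\varepsilon)\in[1-\varepsilon,1]$ satisfies
$$|y_N(w_*)|\leq5\Lambda e^{-\varepsilon N/6}\leq e^{-\varepsilon N/12}(1+a^2\omega^2).$$
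This holds for every $\omega\geq\omega_0$, with the same $w_*$. Lemma 1 gives $2\pi a\geq\varepsilon N/(12\omega_0)$. As $\ln\omega_0$ is at most $1/\varepsilon$ times a constant depending on $R$ and $\nu$, the claim follows. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem 4:} Assume $\Gamma_N<\infty$. Apply $d_i=-i\,d$ for a scalar signal $d$, and put $g_i=e_i/d$. Since $\sum_{i\leq N}i^2\leq N^3$, we have $\sum_i|g_i(s)|^2\leq N^3\Gamma_N^2$ on the right half plane. By \eqref{eq:model},
$$y_i:=1-s^2g_i=(u_i-u_{i-1})/d .$$

Let $z$ act as the shift, $(zy)_i=y_{i-1}$. Write $\hat K=\sum_lK_lz^l$, and define $\hat H,\hat F,\hat G$ likewise. Put
$$\hat D=\det(I-\hat G),\qquad\hat J=\hat D\hat K+\hat H\operatorname{adj}(I-\hat G)\hat F .$$
Multiplying $(I-\hat G)v=\hat Fe$ by the adjugate and using \eqref{eq:bi} gives $\hat Du=\hat Je$. Now apply $1-z$, and use $(1-z)g=-(1-z)y/s^2$. This gives
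$$\big(s^2\hat D+(1-z)\hat J\big)\,y=0 .$$
All these operators are Laurent polynomials of bounded degree. The identity therefore holds at all indices beyond a fixed distance from both ends, whatever the boundary laws are.

At $z=1$, the operator equals $s^2\det(I-\sum_lG_l)\not\equiv0$. Multiply it by a power of $z$ to obtain a polynomial $q$. As in the proof of Theorem 1(a), there are an interval $\Omega$ and $\delta\in(0,1]$, both independent of $N$, such that $q$ has no zero in $|z-1|<\delta$ for $\omega\in\Omega$.

Finally, replace $y_i$ by the average $\bar y_i=1-s^2\bar g_i$ of $\lfloor N/2\rfloor$ consecutive terms. These averages obey the same recurrence on a range of at least $N/2-O(1)$ indices. By the Cauchy--Schwarz inequality,
$$\|\bar g_i\|_\infty\leq\lfloor N/2\rfloor^{-1/2}N^{3/2}\,\Gamma_N\leq2N\Gamma_N .$$
Lemma 2 then gives $2N\Gamma_N\geq c'N^2$ for some $c'>0$ and all large $N$. \hfill$\square$

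\end{document}
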